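# Noise-Stable Reconstruction from Sub-Nyquist Random Samples: The Critical Rate for Stationary and Multi-Band Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*— A converter that reads a signal at Poisson times needs no filter and no mixer. We determine how fast it must run when the samples are noisy. Every stationary band-limited signal, Gaussian or not, has a critical rate, equal to an entropy invariant of its law that we call the peak information dimension. Above this rate, a blind decoder has error $\sigma^{1-o(1)}$ in probability at noise level $\sigma$. Below it, no signal-independent choice of sampling times achieves this accuracy. The critical rate is at most the Landau rate, and it can be far smaller for frequency-hopping and parametric signals. For multi-band signals we also prove that an absolute multiple of the Landau rate gives a mean-square error proportional to the noise power. The multiple does not depend on the number, widths or positions of the bands.

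## I. INTRODUCTION

Uniform sampling at the Nyquist rate is wasteful when a signal occupies a small part of a wide band. Landau [1] showed that stable sampling of a known spectrum requires a rate at least equal to its measure. If the spectrum is unknown, a guarantee for all signals requires twice that rate [2].

The best-known sub-Nyquist converters use an analog front end. The random demodulator [3] and the modulated wideband converter [4] mix and filter the input. Signals with a finite rate of innovation are passed through a designed kernel [5].

Random sampling avoids such hardware. Poisson samples at any rate determine the spectrum of a stationary process [6], and even its law [7]. Zandieh, Zareian, Azghani and Marvasti [8] argued that a constant multiple of the Landau rate also determines the waveform, without knowledge of the bands. Their simulations suggest a multiple of three and show robustness to noise. Their analysis treats each residual as independent of the sampling times, although the samples are reused. Rigorous least-squares bounds for general spectra, such as [9], [10], oversample by a logarithmic factor.

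Information dimension gives the limits of compressed sensing for memoryless sources, including the noise sensitivity threshold [11]. Extensions to sources with memory appear in [12]-[15], where the recovery theorems use dense random matrices. Sampling limits for Gaussian signals are studied in [16]. Generic measurements identify finite-dimensional analytic families [17], with no bound on the effect of noise. These works do not give the rate that a bare sampler needs for a general signal in noise.

In this paper, we find that rate. Theorems 1 and 2 show that it equals an invariant $d^*(X)$ of the signal, and that no other choice of sampling times does better than Poisson sampling. Theorem 3 bounds $d^*$ for multi-band, hopping and nonlinear parametric signals. In particular, any oversampling ratio above one suffices for stationary multi-band signals. Theorem 4 shows that an absolute oversampling ratio gives a finite noise gain in mean square for every compact spectrum.

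The main idea is that two signals which fit the same samples differ by a function that nearly vanishes at the sampling times. A description of that function therefore reveals those times, which are random and costly to describe. Multiple zeros weaken this count; related tangencies are the main difficulty in restricted projection theorems [18]. We avoid the loss by differentiating entropy with respect to scale, in the spirit of [19].

Section II defines the invariant and collects the tools. Section III gives the decoder and proves the threshold. Section IV evaluates the threshold for several models. Section V treats the mean-square error, and Section VI concludes.

## II. THEORY OF RANDOM SAMPLING

Fix a Nyquist rate $W$ and an integer $q>W$. Unless stated otherwise, *stationary* refers to integer shifts, so cyclostationary signals are included. A *signal* is a real stationary random function $X$ of polynomial growth, with spectrum in $[-W/2,W/2]$ and finite power $\mathbb E\int_0^1X^2dt$. Its paths are entire functions of exponential type at most $\pi W$. For a fixed band-limited Schwartz function $\varphi$,
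$$X(t)=\sum_{j}X(j/q)\,\varphi(t-j/q),\qquad X=q\,X*\varphi. \tag{1}$$
Hence $\mathbb E\sup_{|z|\le R}|X(z)|^2$ is bounded in terms of $R$ and the power. We write $\|f\|_m=\sup_{[m,m+1]}|f|$ and $\|f\|=\|f\|_0$. Logarithms are binary.

A *sampler* of rate $\lambda$ is a stationary point process $\Lambda=\{t_i\}$, independent of $X$, with $\lambda$ points per unit time on average. Its *record* is
$$Y=\{(t_i,\;X(t_i)+\sigma Z_i)\},$$
where the $Z_i$ are independent standard Gaussian variables.

*Definition 1:* A sampler is *stable* for $X$ if there are estimators $\hat X=\hat X_\sigma(Y)$ such that, for every $\eta>0$,
$$\Pr\{\|X-\hat X\|>\sigma^{1-\eta}\}\to0\qquad(\sigma\to0).$$

In other words, the output SNR asymptotically follows the input SNR decibel for decibel.

Let $[X]_\epsilon$ be the stationary sequence whose $m$-th term is $(\lfloor X(m+j/q)/\epsilon\rfloor)_{0\le j<q}$. We write $\bar H(Q\mid\mathcal G)$ for the entropy rate of a sequence $Q$, given the entire history of a jointly stationary process $\mathcal G$. We use the standard chain rule
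$$\bar H(Q,Q'\mid\mathcal G)=\bar H(Q\mid\mathcal G)+\bar H(Q'\mid Q,\mathcal G).$$
A *coupling* is a jointly stationary pair $(X,X')$ in which both members have the law of $X$.

*Definition 2:* The *peak information dimension* $d^*(X)$ is the infimum of all $d\ge0$ such that
$$\bar H([X]_\epsilon\mid X')\le d\;\mathbb E\log^+\frac{\|X-X'\|}{\epsilon}+o\Big(\log\frac1\epsilon\Big) \tag{2}$$
as $\epsilon\to0$, uniformly over all couplings. We write $d_c^*(X)$ for the same infimum over *close* couplings, meaning those with $\sup_t|X-X'|\le\sqrt\epsilon$.

Inequality (2) says that each missing bit of accuracy costs at most $d$ bits per unit time, wherever the deficit occurs. It is an entropy analogue of the quasi-Assouad dimension [20], with a radius that may vary in time. Clearly $d_c^*\le d^*$. Taking $X'$ independent of $X$ gives
$$d^*(X)\ge\bar d(X):=\limsup_{\epsilon\to0}\frac{\bar H([X]_\epsilon)}{\log(1/\epsilon)},$$
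the upper information dimension rate of [14] per unit time.

The first lemma limits how flat a stationary signal can be.

*Lemma 1:* Fix $\eta>0$, $L\ge2$ and a bound on the power. There is a constant $C$, and for each integer $K\ge1$ a constant $c>0$, with the following property. For any signal $f$ within the power bound, put $\mu=c\,(\sup_{[-L,L]}|f|)^{1+\eta}$. With probability at least $1-C/K$:

(a) $\max_{j\le K}|f^{(j)}(t)|\ge\mu$ for all $t\in[0,1]$;

(b) $|\{t\in[m,m+1]:|f(t)|<\epsilon\}|\le2K(\epsilon/\mu)^{1/K}$ for all $\epsilon>0$ and all $[m,m+1]\subset[-L,L]$.

The proof is in the Appendix. For a signal $f$ and $n>0$, define its *level* on the $m$-th cell by
$$a_m=\min\{1,\;n^{-1}\log^+(1/\|f\|_m)\}. \tag{3}$$

*Lemma 2:* Let $n\to\infty$, and let $f=f_n$ be signals of bounded power. Let $(\ell_m)$ be an integrable ergodic sequence, jointly stationary with $f_n$, whose law does not depend on $n$. Then, for every continuous $\chi$ on $[0,1]$,
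$$\mathbb E[\ell_0\chi(a_0)]-\mathbb E\ell_0\cdot\mathbb E\chi(a_0)\to0 .$$

*Proof:* Lemma 1(b) gives $\|f\|_m\ge(2K)^{-K}\mu$. Thus $a_m\le(1+\eta)a_{m'}+O(1/n)$ for any two cells in $[-L,L]$, with probability at least $1-C/K$. Since $\eta$ and $K$ are arbitrary, $a_m-a_0\to0$ in probability for each $m$. By stationarity and uniform integrability, for each fixed $M$,
$$\mathbb E[\ell_0\chi(a_0)]=\frac1M\sum_{m=0}^{M-1}\mathbb E[\ell_m\chi(a_m)]=\mathbb E\Big[\chi(a_0)\,\frac1M\sum_{m=0}^{M-1}\ell_m\Big]+o(1).$$
Now let $M\to\infty$ and use the $L^1$ ergodic theorem. ∎

Next we measure the cost of revealing sampling times. Fix $K\ge0$ and put
$$\kappa=1+\max_{i\le K}\sup_t\sum_j|\varphi^{(i)}(t-j/q)|.$$
A *rule of size* $\alpha$ measurably assigns to each $g\in C^K[0,1]$ a set $\mathcal A(g)\subset[0,1)$ of measure at most $\alpha$. A time $t$ is *pinned by $f$ at accuracy $\epsilon$* if $t\in\mathcal A(g)$ whenever $\|g-f\|_{C^K[0,1]}\le\kappa\epsilon$. Here the $C^K$ norm is the largest supremum of a derivative of order at most $K$.

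*Lemma 3:* Let $X,X',\mathcal G,\Lambda$ be jointly stationary, where $X,X'$ are signals and $\mathcal G$ determines $X$. Let $\Lambda$ be Poisson of rate $\lambda$ and independent of $\mathcal G$. Suppose that, on average, at least $\theta$ samples in $[0,1)$ are pinned by $f=X-X'$ at accuracy $\epsilon$, for a rule of size $\alpha\le1$. Then
$$\bar H([X']_\epsilon\mid\mathcal G)\ge\theta\log(1/\alpha)-2\lambda .$$

*Proof:* Let $Q'$ consist of the terms $0,\dots,N-1$ of $[X']_\epsilon$. From $\mathcal G$ and $Q'$ we can form
$$g(t)=\sum_{0\le j<qN}\big(X(j/q)-\epsilon\lfloor X'(j/q)/\epsilon\rfloor\big)\varphi(t-j/q).$$
By (1), $g-f$ is the sum of a quantization error and a truncation error. The first has $C^K$ norm at most $(\kappa-1)\epsilon$. The second has $C^K$ norm at most $\epsilon$ on cell $m$, with probability tending to one as $m$ moves away from $0$ and $N$.

Apply the rule to $g$ on each of the $N$ cells, and let $U$ be the union of the resulting sets. Then $|U|\le\alpha N$ and $\mathbb E\Lambda(U)\ge\theta N-o(N)$. Let $\tilde\Lambda$ be an independent copy of $\Lambda$, and put $\beta=\log(1/\alpha)$. The Donsker-Varadhan inequality gives
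$$H(Q'\mid\mathcal G)\ge I(Q';\Lambda\mid\mathcal G)\ge\beta\,\mathbb E\Lambda(U)-\log\mathbb E\,2^{\beta\tilde\Lambda(U)}.$$
The subtracted term is at most $\lambda\alpha N2^\beta\log e\le2\lambda N$. Divide by $N$ and let $N\to\infty$. ∎

## III. THE PROPOSED RECOVERY METHOD

The decoder first learns the signal law and then uses it.

---

**Algorithm 1**: Blind Posterior Recovery

**Input:** a Poisson record $Y$, its rate $\lambda$ and the noise level $\sigma$

**Output:** an estimate $\hat X$

1. Obtain the law of $Y$ from its time averages.
2. Deduce the law of $X$.
3. Form the conditional law of $X$ given $Y$.
4. Return its pointwise median.

---

Steps 1 and 2 follow the classical argument behind [6], [7]. If $X$ is ergodic, so is $Y$, and one record determines its law. The $r$-th factorial moment measure of $Y$ gives the law of $(X(t_i)+\sigma Z_i)_{i\le r}$ for almost all times. Dividing characteristic functions removes the noise, and continuity extends the result to all times. The map between the two laws is therefore injective, so it has a Borel inverse on its image.

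If $X$ is not ergodic, these steps find its ergodic component. That component is a function of $Y$, so Step 3 still gives the true posterior.

*Theorem 1:* If $\lambda>d_c^*(X)$, the Poisson sampler of rate $\lambda$ is stable for $X$, with $\hat X$ given by Algorithm 1.

*Proof:* Choose $d_c^*<d<\lambda_1<\lambda$. Split the samples at random into independent Poisson processes $\Lambda_1,\Lambda_2$ of rates $\lambda_1$ and $\lambda_2=\lambda-\lambda_1$. Let $Y_1,Y_2$ be their records. Put $n=\lfloor\log(1/\sigma)\rfloor$ and $Q^k=[X]_{2^{-k}}$. The first three steps prove
$$\bar H(Q^n\mid Y_1)=o(n). \tag{4}$$
We work along a sequence $\sigma\to0$ and pass to subsequences when needed.

*Step 1: a scale at which uncertainty remains.* The function $k\mapsto\bar H(Q^k\mid Y_1)$ is bounded at $k=0$ and has increments in $[0,q]$. We may therefore assume that
$$n^{-1}\bar H(Q^{\lfloor un\rfloor}\mid Y_1)\to\psi(u),\qquad0\le u\le1,$$
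where $\psi$ is Lipschitz and $\psi(0)=0$. If (4) fails, we can arrange that $\psi'(u)>0$ for some $u\in(0,1)$. Fix this $u$ and put $k=\lfloor un\rfloor$.

Let $X'$ be a conditionally independent copy of $X$ given $(Y_1,Q^k)$. This is a coupling. The signal $F=2^k(X-X')$ satisfies $|F(j/q)|\le1$, so by (1) each of its derivatives is bounded by a constant. Let $a$ be its level (3) on $[0,1]$. We may assume that $a$ converges in law to $\bar a$. Put $p=\Pr\{\bar a=0\}$.

Take $0<\tau<\min(u,1-u)$ and $\epsilon=2^{-\lfloor(u+\tau)n\rfloor}$. The coupling is close for large $n$, and
$$n^{-1}\mathbb E\log^+(\|X-X'\|/\epsilon)\to\mathbb E(\tau-\bar a)_+ .$$
The right side is $p\tau+o(\tau)$ as $\tau\to0$. By (2) and symmetry,
$$\limsup\frac{\bar H([X]_\epsilon\mid X')}{n}=\limsup\frac{\bar H([X']_\epsilon\mid X)}{n}\le d\,\mathbb E(\tau-\bar a)_+ . \tag{5}$$
Conditional independence gives $\bar H([X]_\epsilon\mid Q^k,Y_1)\le\bar H([X]_\epsilon\mid X')$. By the chain rule, $\psi(u+\tau)-\psi(u)$ is at most the right side of (5). Hence $\psi'(u)\le dp$, and so $p>0$.

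*Step 2: samples near simple zeros of a derivative.* Define
$$c_j(t)=\min\{1,\;n^{-1}\log^+(1/|F^{(j)}(t)|)\}.$$
Let $\nu_n$ be the mean counting measure of the vectors $(a,c_0(t_i),c_1(t_i),\dots)$, over $t_i\in\Lambda_1\cap[0,1)$. It has mass $\lambda_1$ on a compact product space, so we may assume $\nu_n\to\nu$ weakly. The limit has three properties.

- By Lemma 2 with $\ell_m=\Lambda_1([m,m+1))$, we have $\nu\{a=0\}=\lambda_1p$.
- We have $c_0\ge1-u$ almost everywhere. Indeed, $(X',Y_1)$ has the law of $(X,Y_1)$. Thus $|F(t_i)|\le2^k\sigma(|Z_i|+|Z_i'|)$, with $Z_i'$ standard Gaussian.
- Almost every point with $a=0$ has $c_j=0$ for some $j$. Indeed, Lemma 1(a) with $\eta=1$ gives $\min_{j\le K}c_j\le2a+O(1/n)$ outside an event of probability $C/K$. By Cauchy-Schwarz, that event carries $O(K^{-1/2})$ samples on average. Hence $\nu\{\min_{j\le K}c_j>2a\}=O(K^{-1/2})$.

Consequently, almost every point with $a=0$ has an index $j$ with $c_j>0=c_{j+1}$. Given $\eta>0$, we can choose $K$ and $\tau_0>0$ such that
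$$\nu\{c_j>\tau_0\text{ and }c_{j+1}=0\text{ for some }j\le K-2\}\ge\lambda_1p-\eta. \tag{6}$$

*Step 3: counting the revealed times.* Take $\tau$ as in Step 1 with $\tau<\tau_0$, and take $0<\zeta<\tau/2$. Put $\delta=2^{-\zeta n}$ and $\epsilon'=2^k\epsilon$. The latter is within a factor two of $2^{-\tau n}$.

For a function $g$, write $G=2^kg$. If $\|G\|_{C^K}>\kappa$, let $\mathcal A(g)$ be empty. Otherwise let it consist of the times $t$ for which
$$|G^{(j)}(t)|\le(\kappa+2)\epsilon',\qquad|G^{(j+1)}(t)|\ge\delta/2$$
for some $j\le K-2$.

To bound its measure, cut $[0,1]$ into $O(1/\delta)$ intervals of length at most $\delta/(4\kappa)$. On an interval that meets the $j$-th set, $|G^{(j+1)}|\ge\delta/4$ throughout. That set therefore has measure $O(\epsilon'/\delta)$ there. The rule has size $O(\epsilon'/\delta^2)$.

For large $n$, every sample with $c_j>\tau$ and $c_{j+1}<\zeta$, for some $j\le K-2$, is pinned by $X-X'$ at accuracy $\epsilon$. This condition is open. By (6), the mean number of pinned samples is at least $\lambda_1p-\eta-o(1)$. Lemma 3 with $\mathcal G=X$, together with (5), gives
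$$(\lambda_1p-\eta)(\tau-2\zeta)\le d\,\mathbb E(\tau-\bar a)_+ .$$
Let $\zeta\to0$, divide by $\tau$, and let $\tau\to0$ and then $\eta\to0$. We obtain $\lambda_1p\le dp$, which is impossible. This proves (4).

*Step 4: from entropy to error.* Now let $X'$ be a conditionally independent copy of $X$ given $(Y_1,Y_2)$, and put $f=X-X'$. The process $\mathcal G=(X,Y_1)$ is independent of $\Lambda_2$. By (4),
$$\bar H([X']_{2^{-n}}\mid\mathcal G)\le\bar H([X']_{2^{-n}}\mid Y_1)=o(n). \tag{7}$$

Suppose that $\Pr\{\|f\|>\sigma^{1-\eta}\}\ge\beta>0$ along a sequence, for some $\eta\in(0,1)$. By Lemma 2, the event $\|f\|\ge\sigma^{1-\eta/2}$ carries at least $\lambda_2\beta-o(1)$ samples of $\Lambda_2\cap[0,1)$ on average. Discard the samples with $|f(t_i)|>K\sigma$. Also discard the exceptional event of Lemma 1, applied with exponent $\eta/4$. For a large fixed $K$, at least $\lambda_2\beta/2$ samples remain on average.

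Whenever a sample remains, $\mu\ge c\,\sigma^{1-\eta/4}$. Let $\kappa$ be the constant of Lemma 3 for order zero. Lemma 1(b) gives
$$|\{t\in[0,1]:|f(t)|\le(K+4\kappa)\sigma\}|\le\alpha:=C'\sigma^{\eta/(4K)}.$$
Let $\mathcal A(g)=\{|g|\le(K+2\kappa)\sigma\}$ if this set has measure at most $\alpha$, and let it be empty otherwise. Every remaining sample is pinned at accuracy $2^{-n}\le2\sigma$. Lemma 3 now makes the left side of (7) at least a positive multiple of $n$, a contradiction.

Thus $\Pr\{\|X-X'\|>\sigma^{1-\eta}\}\to0$ for every $\eta$. The random splitting does not change the posterior. If the posterior gives mass above $1/2$ to a ball centered at $X$, its pointwise median lies in that ball. By Markov's inequality,
$$\Pr\{\|X-\hat X\|>r\}\le2\Pr\{\|X-X'\|>r\},$$
and the theorem follows. ∎

The converse applies to every sampler, including periodic and multicoset patterns with a random offset.

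*Theorem 2:* If a sampler of rate $\lambda$ is stable for $X$, then $\lambda\ge d^*(X)$. Consequently $d_c^*(X)=d^*(X)$, and this number is the infimum of the stable rates, both for Poisson samplers and for all samplers.

*Proof:* Take any coupling, independent of the sampler and the noise. Put $f=X-X'$ and $Q=[X]_\sigma$. Let $Y^N$ denote the noisy values taken in $[0,N)$. Then
$$H(Q_0,\dots,Q_{N-1}\mid X')\le I(X;Y^N\mid X',\Lambda)+\sum_{m=0}^{N-1}H(Q_m\mid Y^N,\Lambda). \tag{8}$$

For the first term, subtract $X'(t_i)$ from each value and divide by $\sigma$. The result is $f(t_i)/\sigma+Z_i$. Bound its differential entropy by the cross-entropy with the density $\frac\eta2(1+|x|)^{-1-\eta}$. Since $\Lambda$ is independent of $f$,
$$I(X;Y^N\mid X',\Lambda)\le\lambda N\big[(1+\eta)\,\mathbb E\log^+(\|f\|/\sigma)+C_\eta\big].$$

By martingale convergence, the sum in (8), divided by $N$, tends to $H(Q_0\mid Y)$. Clip the stable estimator to $[-1/\sigma,1/\sigma]$, and put $T=\log(1+\|X-\hat X\|/\sigma)$. Then $T/\log(1/\sigma)$ tends to zero in probability and is bounded in $L^2$. Hence $\mathbb ET=o(\log(1/\sigma))$.

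An integer variable $U$ satisfies $H(U)\le2\,\mathbb E\log(1+|U|)+O(1)$. Applying this to the coordinates of $Q_0-[\hat X]_{\sigma,0}$, where $[\hat X]_{\sigma,0}$ is the quantized estimate on cell $0$, gives $H(Q_0\mid Y)=o(\log(1/\sigma))$. This term does not depend on the coupling.

Thus (2) holds with $d=(1+\eta)\lambda$ for every $\eta>0$. The last assertion follows from Theorem 1 and $d_c^*\le d^*$. ∎

## IV. EVALUATION OF THE CRITICAL RATE

### A. A Subspace Bound

For a projection $P$ on $\ell^2(\mathbb Z/q)$, let $\ell_m$ be the sum of its diagonal entries over the grid points in $[m,m+1)$.

*Lemma 4:* Let $\epsilon\to0$, with a coupling given for each $\epsilon$. Suppose there are, jointly stationary with the coupling, a label sequence $J$ with a fixed finite alphabet, an orthogonal projection $P$, and a sequence $b$. Assume that:

- $P$ and $b$ are determined by $(J,X')$;
- $(\ell_m)$ is ergodic, with a fixed law of mean $\rho$;
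- $\limsup_N N^{-1}\mathbb E\|(I-P)((X-b)1_{[0,N)})\|_{\ell^2}^2=O(\epsilon^2)$.

Then (2) holds along these couplings with $d=\rho$.

*Proof:* Put $n=\log(1/\epsilon)$ and $v_m=\lceil\log^+(\|X-X'\|_m/\epsilon)\rceil$. Since $\mathbb Ev_0=O(n)$, we have $H(v_0)=O(\log n)$. Conditioning on $J$ and $v$ therefore changes the entropy rate by $o(n)$.

Let $z$ be the vector of quantized values on $[0,N)$, plus an independent uniform vector in $[0,1)^{qN}$. Its conditional differential entropy equals the entropy to be bounded. Let $P_N$ be the compression of $P$ to $[0,N)$. Let $D$ be diagonal, with entries $4^{-v_m}$ on cell $m$. The quadratic function
$$\Psi(z)=(z-b/\epsilon)^{\mathsf T}(I-P_N)(z-b/\epsilon)+(z-X'/\epsilon)^{\mathsf T}D(z-X'/\epsilon)$$
has mean $O(N)$ for large $N$, with a constant independent of $\epsilon$. Cross-entropy with the density proportional to $e^{-\Psi}$ gives
$$h(z\mid X',J,v)\le O(N)-\tfrac12\mathbb E\log\det(I-P_N+D).$$

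We bound the determinant by a variant of Ball's inequality [21]. Since $0\le P_N\le I$, there is a determinantal random set $\Xi$ with $\Pr\{j\in\Xi\}=P_{jj}$ and $\Pr\{\Xi\subset U\}=\det(I-P_N)_{U^c}$ [22]. Expansion in principal minors and Jensen's inequality give
$$\det(I-P_N+D)=\sum_U\Pr\{\Xi\subset U\}\prod_{j\in U}D_j\ge\mathbb E_\Xi\prod_{j\in\Xi}D_j\ge\prod_jD_j^{P_{jj}} .$$
The entropy rate is thus at most $\mathbb E[\ell_0v_0]+o(n)$. Finally, $v_0$ differs from $n(1-a_0)$ by a term of bounded mean absolute value, where $a_0$ is the level of $X-X'$. Lemma 2 gives $\mathbb E[\ell_0v_0]=\rho\,\mathbb Ev_0+o(n)$. ∎

### B. Multi-Band, Hopping and Parametric Signals

Below, a *pulse* is a band-limited function bounded by a constant times $(1+t^2)^{-1}$.

*Theorem 3:*

(a) Let $X$ be stationary under all real shifts. Suppose the density of the absolutely continuous part of its spectral measure is positive on a set of measure $B$. Then $d^*(X)\le B$, with equality if $X$ is Gaussian.

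(b) Let $X(t)=\sum_m\sum_{j\in J_m}s_{m,j}\,\phi_j(t-m)$, with finitely many pulses $\phi_j$. Let $(J,s)$ be stationary, with $J$ ergodic and $s$ square-integrable. Then $d^*(X)\le\mathbb E|J_0|$.

(c) Let $X=\Phi(\Theta)$, where $\Phi(\theta)(t)=\sum_m\phi(t-m;\theta_m)$ and $\Theta$ is an ergodic sequence in $[0,1]^r$. Suppose $\phi$ is $C^2$ in $\theta$, and that it and its $\theta$-derivatives up to order two are pulses, uniformly in $\theta$. Suppose also that
$$\sup_m|\theta_m-\theta_m'|\le C\sup_t|\Phi(\theta)(t)-\Phi(\theta')(t)|.$$
Then $d^*(X)\le r$.

*Proof:* (a) Choose a symmetric open set $U\subset(-q/2,q/2)$ that carries the whole spectral measure and has $|U|\le B+\eta$. Let $P$ project onto the frequencies in $U$, and take $b=0$. Then $\ell_m=|U|$. The mean periodogram converges weakly to the spectral measure, so its mass on the closed set $U^c$ tends to zero. Lemma 4 applies. For Gaussian signals, $\bar d(X)=B$ by [14].

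(b) Extend the coupling stationarily to include $(J,s)$. Let $P$ project onto the closed span of the active pulses, restricted to the grid, and take $b=0$. The sum of the pulses with $0\le m<N$ differs from $X1_{[0,N)}$ by $o(N)$ in mean energy. The sequence $\ell$ is a factor of $J$, so it is ergodic.

To bound its mean, let $\ell_m^M$ be the diagonal sum on cell $m$ when only the pulses within distance $M$ of $m$ are used. The projection onto the pulses with $0\le m<N$ has trace at most $\sum_{m=0}^{N-1}|J_m|$. Its trace is also at least $\sum_{M\le m<N-M}\ell_m^M$. Let $N\to\infty$ and then $M\to\infty$ to obtain $\mathbb E\ell_0\le\mathbb E|J_0|$. Lemma 4 applies.

(c) By Theorem 2, it suffices to consider close couplings. The signal $X'$ determines its parameters $\Theta'$, and $\sup_m|\Theta_m-\Theta_m'|=O(\sqrt\epsilon)$. By Taylor's formula, $X-X'$ is uniformly within $O(\epsilon)$ of a bounded combination of the tangent pulses $\partial_{\theta}\phi(t-m;\Theta_m')$. There are $r$ of these per cell. Take $b=X'$, let $P$ project onto their closed span, and argue as in (b). ∎

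Part (b) covers frequency hopping with an unknown pattern. Such a signal may fill the whole band on average, so that its Landau rate equals its Nyquist rate. Nevertheless, any rate above the mean number of active symbols is stable. Part (c) allows nonlinear parameters, such as continuous pulse delays.

### C. Why the Peak Rate Matters

The invariant $d^*$ cannot be replaced by one based on the entropies $\bar H([X]_\epsilon)$ alone. Fix $p\in(0,1)$ and $n_i=2^{2^i}$. Let $G_i\subset\mathbb Z$ be the active sets of independent stationary two-state Markov chains, each of density $p$. Take their switching probabilities positive and at most $4^{-n_{i+1}}$.

Let the binary digits of $s_m\in[0,1]$ with indices in $(n_i,n_{i+1}]$ be independent and fair when $m\in G_i$. Let all other digits be zero. The ergodic signal $X(t)=\sum_ms_m\operatorname{sinc}^2(t-m)$ has
$$\bar H([X]_{2^{-k}})=pk+O(1),$$
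because $X(m)=s_m$ and $\sum_i\bar H(G_i)<\infty$.

Now obtain $X'$ by redrawing the digits in the $i$-th range, and put $\epsilon=2^{-n_{i+1}}$. The left side of (2) is at least $p(n_{i+1}-n_i)$. The difference $X-X'$ is bounded, and it is $O(\epsilon)$ at distance more than $1/\epsilon$ from $G_i$. The expectation in (2) is therefore at most $(p+o(1))n_{i+1}$. Together with Theorem 3(b), this gives $d^*=1$, although $\bar d=p$.

## V. MEAN-SQUARE ERROR FOR MULTI-BAND SIGNALS

### A. A Constant Oversampling Ratio Suffices

Let $S$ be compact, and let $PW_S$ be the space of finite-energy functions with spectrum in $S$. For sampling times $\{t_i\}$ and $\epsilon>0$, define
$$V_\epsilon(t)=\sup_{f\in PW_S\setminus\{0\}}\frac{|f(t)|^2}{\sum_i|f(t_i)|^2+\epsilon\|f\|_2^2}\le\frac{|S|}\epsilon .$$
By Hilbert space duality,
$$V_\epsilon(t)=\inf_c\Big\{\sum_i|c_i|^2+\frac1\epsilon\int_S\Big|e^{2\pi \mathrm i\omega t}-\sum_ic_ie^{2\pi \mathrm i\omega t_i}\Big|^2d\omega\Big\}, \tag{9}$$
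where $c$ is finitely supported.

The limit $V_0=\lim_{\epsilon\downarrow0}V_\epsilon$ is the noise gain of the best unbiased linear reconstruction. For a real Gaussian signal with spectral density $1_S$, the posterior variance is $\sigma^2V_{\sigma^2}(t)$.

*Theorem 4:* There is an absolute constant $C_0$ with the following property. For every compact $S$ of positive measure, Poisson sampling at any rate $\lambda\ge C_0|S|$ satisfies $\mathbb EV_0(0)<\infty$.

Thus every $f\in PW_S$ can be reconstructed with mean-square error $\sigma^2\mathbb EV_0(0)$. By (9), the same bound holds for every signal that is stationary under real shifts and has a bounded spectral density supported in $S$. Algorithm 1 meets that bound without knowing $S$, if it returns the posterior mean.

The proof needs two lemmas. The first is a Poisson inequality of the kind proved for matroid rank functions in [23]. Its proof is in the Appendix.

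*Lemma 5:* Let $F$ be a bounded measurable function of finite point configurations in a bounded interval. Suppose that adding a point decreases $F$ by an amount in $[0,1]$. Then $\mathbb E_{2\lambda}e^{F}\le\exp(\mathbb E_\lambda F)$, where the subscript is the Poisson rate.

Replacing $S$ by $S\cup(-S)$ at most doubles its measure, so assume that $S$ is symmetric. Put $B=|S|$. Choose $\delta>0$ such that $S'=S+[-\delta,\delta]$ has measure at most $2B$.

Fix $A,M>0$. For an integer $k$, put $I_k=[-Mk,Mk]$. Let $V'$ denote $V_\epsilon$ for the spectrum $S'$ and $\epsilon=e^{-Ak}$. A configuration *succeeds at scale $k$* if
$$|\{t\in I_k:V'(t)>e^{3k}\}|\le2k/B .$$

*Lemma 6:* For all large $k$, Poisson sampling at rate $10B$ fails at scale $k$ with probability at most $2e^{-k/2}$.

*Proof:* Call a configuration *good* if $|\{t\in I_k:V'(t)\ge e^k\}|<k/B$. Apply Theorems 1 and 3(a) to the Gaussian signal with spectral density $1_{S'}$, at rate $3B$ and with $\sigma^2=e^{-Ak}$. They show that $\Pr\{V'(0)\ge e^k\}\to0$. By Markov's inequality, this process is good with probability tending to one. By (9), the same is true of its restriction to a long enough bounded interval, depending on $k$.

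Let $F$ be the least number of points that must be added to make a configuration good, capped at $k$. Goodness is an open condition on the positions, so $F$ is measurable. We have $\mathbb E_{3B}F\le k/2$ for large $k$. Lemma 5 gives $\Pr_{6B}\{F=k\}\le e^{-k/2}$.

Condition on a configuration of rate $6B$ with $F<k$. Choose a set $\Gamma$ of fewer than $k$ auxiliary points that makes it good. Let $G_0\subset I_k$ be the set where the enlarged configuration has $V'<e^k$. Then $|I_k\setminus G_0|<k/B$.

Now add an independent Poisson process of rate $4B$. For $g\in PW_{S'}$, put
$$\mathcal N(g)^2=\sum_i|g(t_i)|^2+e^{-Ak}\|g\|_2^2,\qquad y=(g(\gamma))_{\gamma\in\Gamma}.$$
The sum runs over all actual samples, so it excludes $\Gamma$. The minimizer in (9) supplies vectors $b_0(t)$, independent of $g$ and of the new samples, such that
$$|g(t)-b_j(t)\cdot y|\le\beta_j\,\mathcal N(g),\qquad t\in G_j, \tag{10}$$
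holds with $j=0$ and $\beta_0=e^{k/2}$.

We eliminate the auxiliary values one at a time, using an idea akin to stable sample compression [24]. Scan $G_j$ in decreasing order of $|b_j(t)|$, breaking ties by position, until a new sample $s$ is found. Let $G_{j+1}$ be the unscanned part. Stop if there is no such sample or if $b_j(s)=0$.

Otherwise, let $b_{j+1}(t)$ be the component of $b_j(t)$ orthogonal to $b_j(s)$. On $G_{j+1}$, the multiple of $b_j(s)$ that we subtract has coefficient of modulus at most one. Also $|b_j(s)\cdot y|\le(\beta_j+1)\mathcal N(g)$. Hence (10) continues to hold with $\beta_{j+1}=2\beta_j+1$.

Each step lowers the dimension of the span of these vectors. After at most $k$ scans, they vanish on the remaining set. On that set,
$$V'(t)\le4^k(e^{k/2}+1)^2\le e^{3k}.$$
The new process remains Poisson on each unscanned set. The total scanned measure is therefore dominated by a sum of $k$ independent exponential variables of rate $4B$. It exceeds $k/B$ with probability at most $2^ke^{-2k}\le e^{-k}$. ∎

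*Proof of Theorem 4:* We use Nazarov's uncertainty principle [25]. There is an absolute constant $C_1$ such that, for all sets $E,\Sigma$ of finite measure and all $g\in L^2(\mathbb R)$ with spectrum in $\Sigma$,
$$\|g\|_2^2\le C_1e^{C_1|E||\Sigma|}\int_{\mathbb R\setminus E}|g|^2 .$$
Take $A=4C_1+4$ and $M=e^{A+1}/(2\pi\delta)$. The window $w(t)=\operatorname{sinc}^k(2\delta t/k)$ has spectrum in $[-\delta,\delta]$, with $w(0)=1$ and $|w|\le1$. For large $k$, it satisfies $|w(t)|\le e^{-Ak}/(1+|t|)$ outside $I_k$.

Suppose the samples succeed at scale $k$. For $f\in PW_S$, put $g=fw\in PW_{S'}$ and $E=\{t\in I_k:V'(t)>e^{3k}\}$. Since $|E||S'|\le4k$,
$$\|g\|_2^2\le C_1e^{4C_1k}\Big[2Mk\,e^{3k}\Big(\sum_i|f(t_i)|^2+e^{-Ak}\|g\|_2^2\Big)+e^{-2Ak}\int\frac{|f(t)|^2\,dt}{(1+|t|)^2}\Big].$$
For large $k$, the coefficient of $\|g\|_2^2$ on the right is below $1/2$. Also $|f(0)|^2\le2B\|g\|_2^2$. Hence there is $k_0$ such that success at a scale $k\ge k_0$ implies
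$$V_\epsilon(0)\le e^{Ak}+\frac14\int\frac{V_\epsilon(t)}{(1+|t|)^2}\,dt\qquad\text{for all }\epsilon>0. \tag{11}$$

Fix an integer $r>2A$, and let $\lambda\ge10rB$. The samples contain $r$ independent processes of rate $10B$, and success is preserved when points are added. Let $k^*$ be the first successful scale that is at least $k_0$. By Lemma 6, $\Pr\{k^*>k\}\le2^re^{-rk/2}$ for large $k$. Thus $\mathbb Ee^{Ak^*}<\infty$.

Take expectations in (11) with $k=k^*$. The mean of $V_\epsilon(t)$ is finite and does not depend on $t$, so $\mathbb EV_\epsilon(0)\le2\,\mathbb Ee^{Ak^*}$. Let $\epsilon\to0$. Allowing for the symmetrization, we may take $C_0=20r$. ∎

### B. Some Oversampling Is Necessary

Long gaps prevent a finite mean noise gain near the Landau rate. For $S=[-B/2,B/2]$, consider
$$f(t)=\frac{\sin(\pi B\sqrt{t^2-a^2})}{\sqrt{t^2-a^2}}\in PW_S .$$
It satisfies $f(0)=\sinh(\pi Ba)/a$ and $\int_{|t|>a}f^2\le\pi^2B$. Condition on the absence of samples in $[-a,a]$ and apply Jensen's inequality. This gives
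$$\mathbb EV_0(0)\ge e^{-2\lambda a}\,\frac{\sinh^2(\pi Ba)}{\pi^2B\lambda a^2}.$$
The right side is unbounded in $a$ when $\lambda<\pi B$. Hence $C_0\ge\pi$, and the two criteria of Theorems 1 and 4 have different thresholds.

## VI. CONCLUSION

The critical rate for noise-stable point sampling of a stationary band-limited signal is its peak information dimension. Poisson sampling with a blind decoder is stable at every rate above it. For multi-band signals, any ratio above one gives stability in probability, and an absolute ratio gives a finite noise gain in mean square.

These results have limits. The decoder uses an infinite record and is not claimed to be efficient, and we prove nothing about the particular iteration of [8]. We do not settle the case $\lambda=d^*$ or remove the $o(1)$ from the error exponent in Theorem 1. In Theorem 4, the oversampling ratio is uniform over all spectra, but our bound on the gain depends on $S$. The best value of $C_0$ remains open.

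## APPENDIX

*Proof of Lemma 1:*

The case $f\equiv0$ is trivial. Otherwise, Jensen's formula shows that $f$ has at most $(e\pi W+o(1))r$ zeros in $|z|<r$. Fix $R>L+1$. The numbers of zeros in the boxes $[m,m+1)\times(-R,R)$ form a stationary sequence. By the ergodic theorem, their mean on the event $f\not\equiv0$ is at most $e\pi W/2$. Together with (1), this shows that, with probability at least $1-C/K$, either $f\equiv0$ or both of the following hold:

- $f$ has at most $K$ zeros in $|z|<R$;
- $|f|\le K$ on $|z|\le2R$.

On this event, write $f=\Pi G$, where $\Pi$ is the monic polynomial with those zeros and has degree $k\le K$. Since $|\Pi|\ge1$ on $|z|=2R$, we have $|G|\le K$ inside. Thus $\log(K/|G|)$ is nonnegative and harmonic on $|z|<R$.

Choose $R$, depending on $L$ and $\eta$, so that Harnack's constant on $|z|\le L+1$ is at most $1+\eta$. Then, for $|z|\le L+1$,
$$|G(z)|\ge K^{-\eta}\Big(\sup_{[-L,L]}|G|\Big)^{1+\eta}\ge e\mu ,$$
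for a suitable $c$, because $|\Pi|\le(2R)^K$ on $[-L,L]$.

For (b), we may assume $\epsilon<\mu$. If $|f(t)|<\epsilon$, then $|\Pi(t)|<\epsilon/\mu$. So $t$ lies within $(\epsilon/\mu)^{1/K}$ of one of the $k$ zeros.

For (a), differentiate $\Pi=f/G$ exactly $k$ times. Cauchy's estimate gives $|(1/G)^{(i)}(t)|\le i!/(e\mu)$, and therefore
$$k!\le\sum_{j=0}^k\binom kj\frac{(k-j)!}{e\mu}|f^{(j)}(t)|\le\frac{k!}{\mu}\max_{j\le K}|f^{(j)}(t)|.$$
∎

*Proof of Lemma 5:*

Let $\Lambda_r$ denote a Poisson process of rate $r$ on the interval. For $0\le s\le1$, put
$$F_s(\xi)=\mathbb EF(\xi+\Lambda_{(1-s)\lambda}),\qquad\psi(s)=\mathbb E\exp F_s(\Lambda_{2s\lambda}).$$
The decrement $D_t=F_s(\xi)-F_s(\xi+\delta_t)$ lies in $[0,1]$. Differentiating the two Poisson expectations gives
$$\psi'(s)=\lambda\,\mathbb E\Big[e^{F_s}\int\big(D_t-2(1-e^{-D_t})\big)\,dt\Big]\le0 .$$
Hence $\psi(1)\le\psi(0)$, which is the claim. ∎
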